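```latex
\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wA}{w_{\mathbb{A}}}
\newcommand{\wU}{w_{\mathbb{U}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\mmse}{\operatorname{mmse}}
\allowdisplaybreaks

\title{The Size of Shares in Secret Sharing from a Scalar Gaussian Source with Independent Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how much each participant must store when a secret is shared by means of Gaussian observations and one-way public communication. The model is that of Rana, Chou, and Kwon, with independent noises and no authorized single participant. Each participant may compress its observations in any way after reading the public message, and secrecy must hold against the uncompressed observations. Let $\gamma>0$ be the relative gap in signal-to-noise ratio between the weakest authorized set and the strongest unauthorized set. We prove that the optimal ratio of share size to secret size is $1/\gamma$ up to a logarithmic factor. It is $(1+o(1))\gamma^{-1}\ln\gamma^{-1}$ when $\gamma\to0$ and each member of the weakest authorized set supplies a vanishing fraction of that set's signal-to-noise ratio. With the best choice of gains, the optimal ratio is $(1+o(1))\,t\ln t$ for $t$-out-of-$L$ sharing, and $L^{(1/2+o(1))L}$ for the worst access structure that the model can realize. With private channels, the first ratio is $1$ and no ratio exceeds $2^L$. The lower bounds hold for all codes and all public communication rates.
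\end{abstract}

\section{Introduction}
A secret-sharing scheme \cite{shamir,blakley} gives each of $L$ participants a share, so that authorized sets can reconstruct a secret and other sets learn nothing about it. Its efficiency is measured by the \emph{information ratio}, the size of the largest share divided by the size of the secret. When the dealer has a private channel to each participant, the optimal ratio is $1$ for threshold structures \cite{shamir} and at most $2^L$ for every access structure \cite{ito}. For some structures it is at least linear in $L$ \cite{csirmaz,williamson}.

Noise can take the place of the private channels. Zou, Liang, Lai, and Shamai \cite{zou} used a broadcast channel for this purpose, and Chou \cite{chou} used correlated observations and a public channel. Rana, Chou, and Kwon \cite{rck} found the secret capacity for jointly Gaussian observations. They also noted that their shares grow linearly with the secret for each access structure, and set this against the exponential shares of traditional schemes. That comparison depends on the constant of proportionality, which is the information ratio, and which \cite{rck} leaves undetermined.

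In this paper, we study this ratio when the noises of the participants are independent. A small capacity does not by itself imply large shares. A participant knows the code and the public message, and can discard samples, decode in part, or hash what it has seen. The dealer can design the code to help. A lower bound must therefore apply to arbitrary functions of long blocks, and it must not depend on the block length.

Our converse rests on the following idea. The secret passes from hidden to decodable within a narrow range of signal-to-noise ratios (SNRs). Within this range, the shares of a group must be almost as informative about the secret as the group's observations. We reveal the group's noise gradually and follow a martingale that predicts the rest of the noise from the shares. Near-sufficiency forces this martingale to depend on the part of the dealer's signal that is still unknown. On the other hand, the observations of the other participants yield an exact simulation of the martingale at a slightly earlier time. The martingale must then have large increments at every scale of resolution, and the shares pay for each scale in entropy.

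Later work on this model includes explicit codes \cite{sultana} and access structures that grow over time \cite{miller}. We know of no earlier lower bound on its information ratio beyond the bounds that hold for all secret-sharing schemes. Benhamouda, Halevi, and Stambler \cite{bhs} use simulated noise to build traditional weighted schemes; their adversary sees only the shares, so their problem is different. Separate compression of Gaussian observations is the subject of the CEO problem \cite{oohama}, from which we take the conditional use of the entropy power inequality. The difficulty of compressors that know the code is familiar from relay channels \cite{wbo,liu}, and our bound for a single participant adapts the reverse-hypercontractivity argument of Liu and \"Ozg\"ur \cite{liu}. The martingale is F\"ollmer's drift \cite{follmer,lehec}. Its simulation from side information, and the resulting bound for groups, appear to be new.

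Our results are as follows. (i) For every realizable access structure without authorized singletons, the optimal ratio is the inverse of an explicit margin, up to a logarithmic factor. (ii) For small margins, we determine it within a factor $2+o(1)$ unless one participant dominates the weakest authorized set, and within $1+o(1)$ if all members of that set are light. (iii) A threshold $t$ costs a ratio $(1+o(1))\,t\ln t$ with the best gains. (iv) Some structures with traditional ratio $1$ need an exponential ratio, and the worst realizable structure needs $L^{(1/2+o(1))L}$. Thus, with independent noises, the worst case is larger than in traditional secret sharing.

Sections \ref{sec:not} and \ref{sec:ps} give the notation and the model, and Section \ref{sec:mr} states the results. Sections \ref{sec:conv} and \ref{sec:ach} contain the converse and the achievability proof. Section \ref{sec:cr} lists what remains open.

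\section{Notation}\label{sec:not}
Logarithms are natural. We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a set, $H$ for entropy, and $h$ for differential entropy. Let $\mmse(V|T)\triangleq\E|V-\E[V|T]|^2$. The Fisher information of an absolutely continuous density $f$ is $\int (f')^2/f$. For a set $\mathcal{T}$ of participants, $Y_{\mathcal{T}}\triangleq(Y_l)_{l\in\mathcal{T}}$, and likewise for other variables.

\section{Problem Statement}\label{sec:ps}
Let $\mathcal{L}\triangleq\{1,\dots,L\}$. The dealer observes $n$ independent samples of $X\sim\mathcal{N}(0,\sigma_X^2)$, where $\sigma_X^2>0$. Participant $l$ observes the corresponding samples of
\begin{equation}\label{eq:model}
Y_l=h_lX+W_l ,
\end{equation}
where $h_l>0$, each $W_l$ is standard Gaussian, and $X,W_1,\dots,W_L$ are independent. This is the case treated in the examples and the threshold theorem of \cite{rck}. We call $w_l\triangleq h_l^2$ the \emph{weight} of $l$, and put $w(\mathcal{T})\triangleq\sum_{l\in\mathcal{T}}w_l$.

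The access structure $\mathbb{A}$ is a nonempty family of subsets of $\mathcal{L}$ that is closed under taking supersets, and $\mathbb{U}$ consists of all other subsets. \emph{Throughout, every authorized set has at least two members.}

\begin{definition}
A strategy with block length $n$ and rates $(R_p,R_s,R_1,\dots,R_L)$ operates as follows. All parties may use independent private randomness.
\begin{itemize}
\item From $X^n$, the dealer computes a secret $S$ in a set $\mathcal{S}$ of size $\lceil e^{nR_s}\rceil$, and a finite-valued public message $M$ with $H(M)\le nR_p$.
\item From $(Y_l^n,M)$, participant $l$ computes a share $Q_l$ that takes at most $e^{nR_l}$ values.
\item From $(Q_{\cA},M)$, each $\cA\in\mathbb{A}$ computes an estimate $\widehat S(\cA)$.
\end{itemize}
\end{definition}

\begin{definition}
The rates are achievable if there are strategies for which, as $n\to\infty$,
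\begin{equation}\label{eq:req}
\max_{\cA\in\mathbb{A}}\mathbb{P}[\widehat S(\cA)\ne S]\to0,\qquad
\max_{\cU\in\mathbb{U}}I(S;M,Y^n_{\cU})\to0,\qquad
\ln|\mathcal{S}|-H(S)\to0 .
\end{equation}
The optimal information ratio $\Gamma$ is the infimum of $\max_lR_l/R_s$ over achievable rates with $R_s>0$.
\end{definition}

The conditions \eqref{eq:req} are those of \cite{rck}. In particular, colluding participants are not trusted to forget what they observed. We have added only the limit on storage. Appending unused samples scales all rates by the same factor, so $\Gamma$ is unchanged if $R_p$ is fixed at any positive value.

\begin{remark}
In \cite{rck}, the message $M$ is counted as part of each share. We do not count it. Our lower bounds therefore hold under both conventions.
\end{remark}

Define
\begin{equation*}
\wA\triangleq\min_{\cA\in\mathbb{A}}w(\cA),\qquad
\wU\triangleq\max_{\cU\in\mathbb{U}}w(\cU),\qquad
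\gamma\triangleq1-\frac{\wU}{\wA}.
\end{equation*}
We call $\gamma$ the \emph{margin}. By \cite[Theorem 1]{rck}, a positive secret rate is possible exactly when $\gamma>0$, which we assume from now on. The structures that some choice of gains can realize are thus the weighted threshold structures.

Fix $\cA^\star\in\mathbb{A}$ of weight $\wA$. Let $\omega_1\ge\omega_2$ be the two largest of the fractions $w_l/\wA$, $l\in\cA^\star$, so that $\omega_2\le1/2$. Removing the lightest member of $\cA^\star$ leaves an unauthorized set, so $\gamma\le1/2$. Also, $w_l\le\wU$ for every $l$.

\section{Main Results}\label{sec:mr}
\subsection{Results for general access structures}

\begin{theorem}\label{th:main}
In the model of Section \ref{sec:ps}, let $K\triangleq\ln(1/\gamma)$. Then
\begin{equation}\label{eq:main1}
\frac{1}{200\,\gamma}\;\le\;\Gamma\;\le\;\frac{K+2\ln(K+3)+21}{\gamma}.
\end{equation}
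If $\omega_1\le1-1/K$, then moreover
\begin{equation}\label{eq:main2}
\Gamma\;\ge\;(1-\omega_2)\,\frac{K-\ln K-8}{\gamma}.
\end{equation}
In particular, $\Gamma=(1+o(1))\gamma^{-1}\ln\gamma^{-1}$ as $\gamma\to0$ and $\omega_1\to0$, uniformly in all other parameters.
\end{theorem}

The upper bound is proved in Section \ref{sec:ach}. The lower bounds are proved in Section \ref{sec:conv}, as consequences of the following outer bound.

\begin{theorem}\label{th:conv}
In the model of Section \ref{sec:ps}, all achievable rates satisfy the following.
\begin{enumerate}
\item[(a)] If $l$ belongs to a minimal authorized set, then $R_l\ge(\wU/w_l)R_s$.
\item[(b)] Let $\cA\in\mathbb{A}$, let $\cB\subset\cA$ have weight $b\in(0,\wU)$, and let $\eta\in(0,1)$. Put
\[
\Delta\triangleq w(\cA)-\wU,\qquad r\triangleq(1-\eta)(\wU-b),\qquad
\frac1{x_0}\triangleq\frac1b+\frac1{\eta r}.
\]
Then
\begin{equation}\label{eq:group}
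\sum_{l\in\cB}\frac{w_l}{b}\,R_l\;\ge\;\frac r\Delta\left[\ln\Big(1+\frac{x_0}{\Delta}\Big)-1\right]R_s .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:gen}
The proof uses only that $\E|X^n|^2<\infty$, that $(X^n,M,S)$ is independent of the participants' noises and randomness, that the error probabilities vanish, and that the other two quantities in \eqref{eq:req} are $o(n)$. Our lower bounds on $\Gamma$ thus hold under weak secrecy. They also hold when the dealer chooses $X^n$ as the input of the broadcast channel \eqref{eq:model}, as in \cite{zou}, with any finite power.
\end{remark}

By part (a), a light participant needs a large share. This already separates the model from traditional secret sharing.

\begin{example}
Take $L=2m$ participants $p_1,\dots,p_m,q_1,\dots,q_m$, with minimal authorized sets $\{q_j,p_j,p_{j+1},\dots,p_m\}$ for $1\le j\le m$. This structure is given by the read-once formula $p_m\wedge(q_m\vee(p_{m-1}\wedge(\cdots(p_1\wedge q_1))))$, so its traditional information ratio is $1$ \cite{benaloh}.

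For $j<m$, the set $\{p_{j+1},\dots,p_m\}$ becomes authorized when $q_{j+1}$ joins it, but not when $q_1,\dots,q_j$ do. Hence $\gamma>0$ forces $w_{q_{j+1}}>w_{q_1}+\dots+w_{q_j}$. Since $\{q_1,\dots,q_m\}$ is unauthorized, $\wU\ge2^{m-1}w_{q_1}$. Theorem \ref{th:conv}(a) gives $\Gamma\ge2^{L/2-1}$ for every choice of gains with $\gamma>0$.
\end{example}

Theorem \ref{th:main} also identifies the worst case. For a weighted threshold structure $\mathbb{A}$, let $\Gamma^\star(\mathbb{A})$ be the infimum of $\Gamma$ over all gains with $\gamma>0$.

\begin{corollary}\label{cor:worst}
Over weighted threshold structures on $L$ participants with no authorized singleton,
\[
\max_{\mathbb{A}}\,\ln\Gamma^\star(\mathbb{A})=\tfrac12L\ln L+O(L).
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:worst}.
\end{proof}
With private channels, each of these structures has information ratio at most $L^{O(\log L)}$ \cite{bw}.

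\subsection{Results for threshold access structures}
For $2\le t\le L$, let $\mathbb{A}_t$ consist of the sets with at least $t$ members. Equal gains give $\gamma=1/t$. The next theorem shows that other gains cannot improve the leading term of $\Gamma$. It also gives the limiting trade-off between storage and secret rate.

\begin{theorem}\label{th:thr}
Consider the model of Section \ref{sec:ps}.
\begin{enumerate}
\item[(a)] If $\mathbb{A}$ has a minimal authorized set with $t$ members, then $\Gamma\ge t(\ln t-\ln\ln t-8)$ for all gains with $\gamma>0$.
\item[(b)] As $t\to\infty$, uniformly in $L\ge t$,
\[
\Gamma^\star(\mathbb{A}_t)=t\ln t+O(t\ln\ln t),
\]
and the same estimate holds for $\Gamma$ with equal gains.
\item[(c)] Fix $\sigma_X^2$, a common gain for all participants, and $\alpha>0$. Let $C_t$ be the supremum of achievable secret rates for $\mathbb{A}_t$ when $R_p$ is unrestricted and $R_l\le\frac\alpha2\ln t$ for all $l$. Then, uniformly in $L\ge t$,
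\[
\lim_{t\to\infty}2t\,C_t=\min\{\alpha,1\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:thr}.
\end{proof}
The scheme for part (c) has $R_p=O(\ln\ln t)$. For a fixed source with equal gains, the optimal ratio is therefore $(1+o(1))\,t\ln t$ also when $M$ is counted in every share.

\section{Converse Proof of Theorems \ref{th:main} and \ref{th:conv}}\label{sec:conv}
\subsection{Preliminaries}
We use three known results.

\begin{lemma}[I-MMSE relation \cite{gsv}]\label{lem:immse}
Let $V$ be a square-integrable random vector, $C$ a finite-valued random variable, and $T$ any random variable. Let $V_\lambda=\sqrt\lambda\,V+G$, where $G$ is standard Gaussian and independent of $(V,C,T)$. For $0\le\lambda_0<\lambda_1$,
\[
H(C|T,V_{\lambda_0})-H(C|T,V_{\lambda_1})
=\frac12\int_{\lambda_0}^{\lambda_1}\E\big|\E[V|T,V_\lambda,C]-\E[V|T,V_\lambda]\big|^2\,d\lambda .
\]
The integrand equals $\mmse(V|T,V_\lambda)-\mmse(V|T,V_\lambda,C)$.
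\end{lemma}
This form follows by applying the formula of \cite{gsv} to both terms on the right of $I(C;V_\lambda|T)=I(V;V_\lambda|T)-I(V;V_\lambda|T,C)$.

\begin{lemma}[Reverse hypercontractivity \cite{borell}]\label{lem:borell}
Let $G,G'$ be independent standard Gaussian vectors in $\mathbb{R}^n$, let $0<\rho<1$, and let $f:\mathbb{R}^n\to[0,1]$ be measurable. Then
\[
\E\ln\E\big[f(\rho G+\sqrt{1-\rho^2}\,G')\,\big|\,G\big]
\ge\frac{\ln\E[f(G)^{1-\rho^2}]}{1-\rho^2}\ge\frac{\ln\E f(G)}{1-\rho^2}.
\]
\end{lemma}

\begin{lemma}[Entropy power inequality, in the form of \cite{lieb}]\label{lem:epi}
If $V_l$ are independent square-integrable random vectors with finite differential entropies, and $c_l>0$ sum to $1$, then $h(\sum_l\sqrt{c_l}\,V_l)\ge\sum_lc_lh(V_l)$.
\end{lemma}

Fix a strategy from a sequence that satisfies \eqref{eq:req}. In this section, $X$, $Y_l$, and $W_l$ denote whole blocks in $\mathbb{R}^n$. By Fano's inequality, there is $\epsilon=o(n)$ such that $H(S|M,Q_{\cA})\le\epsilon$ for $\cA\in\mathbb{A}$ and $I(S;M,Y_{\cU})\le\epsilon$ for $\cU\in\mathbb{U}$. Also, $H(S)=nR_s+o(n)$.

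Let $N'$ be a standard Brownian motion in $\mathbb{R}^n$, independent of everything else, and let
\[
Z_s\triangleq sX+N'_s .
\]
This is an observation of $X$ at SNR $s$. For any set $\mathcal{T}$, the sum $\sum_{l\in\mathcal{T}}h_lY_l$ is an observation of the same form with $s=w(\mathcal{T})$. The remaining components of $Y_{\mathcal{T}}$ are noise independent of this sum. Consequently,
\begin{align}
H(S|M,Z_{\wU})&\ge H(S)-\epsilon,\label{eq:sec}\\
H(S|M,Q_{\cB},Z_s)&\le\epsilon\qquad\text{if }\cB\subset\cA\in\mathbb{A}\text{ and }s\ge w(\cA\setminus\cB).\label{eq:rel}
\end{align}
For \eqref{eq:rel}, note that $(M,Z_s)$ suffices to simulate the shares of $\cA\setminus\cB$.

\subsection{One participant: proof of Theorem \ref{th:conv}(a)}
Let $l$ belong to a minimal authorized set $\cA$, so that $w(\cA\setminus\{l\})\le\wU$. Put $Z\triangleq Z_{\wU}$ and $\rho^2\triangleq w_l/\wU\le1$. Given $(M,X)$, the share $Q_l$ is independent of $(S,Z)$. By \eqref{eq:sec} and \eqref{eq:rel},
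\begin{equation}\label{eq:one}
H(S)-2\epsilon\le I(S;Q_l|M,Z)\le H(Q_l|M,Z)-H(Q_l|M,X).
\end{equation}
We claim that $H(Q_l|M,X)\ge(1-\rho^2)H(Q_l|M,Z)$. This is clear for $\rho=1$, so let $\rho<1$. Write $h_lZ/\wU=h_lX+\rho G$, where $G$ is standard Gaussian and independent of $(X,M,Q_l)$. Let $k_l(q|m,y)$ be the probability that $Q_l=q$ given $M=m$ and $Y_l=y$. With $G'$ a further independent standard Gaussian vector,
\[
\widehat p(q)\triangleq\E_{G'}\,k_l\big(q\,\big|\,M,\;h_lX+\rho G+\sqrt{1-\rho^2}\,G'\big)
\]
is a probability mass function determined by $(M,Z)$. Hence $H(Q_l|M,Z)\le-\E\ln\widehat p(Q_l)$. Applying Lemma \ref{lem:borell} for each value of $(X,M,Q_l)$ bounds the right side by $H(Q_l|M,X)/(1-\rho^2)$, which proves the claim.

Now \eqref{eq:one} gives $H(S)-2\epsilon\le\rho^2H(Q_l|M,Z)\le\rho^2nR_l$. Divide by $n$ and let $n\to\infty$.\hfill$\square$

\subsection{A group of participants: proof of Theorem \ref{th:conv}(b)}
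Write $Q\triangleq Q_{\cB}$, and let $\overline R$ be the left side of \eqref{eq:group}. Put $N_b\triangleq\sum_{l\in\cB}h_lW_l$. Using an independent Brownian bridge, extend it to a standard Brownian motion $(N_u)_{0\le u\le b}$, and set
\[
T_u\triangleq uX+N_u .
\]
Then $T_b=\sum_{l\in\cB}h_lY_l$. The vectors $Y_l-h_lT_b/b=W_l-h_lN_b/b$, $l\in\cB$, are jointly independent of $(X,M,S,N,N')$. So there is a kernel $k$ with
\begin{equation}\label{eq:kernel}
\mathbb{P}[Q=q\mid X,M,S,N,N']=k(q|M,T_b).
\end{equation}
For $0<u<b$, the vector $T_u-\frac ubT_b=N_u-\frac ubN_b$ has variance $u(b-u)/b$ in each coordinate, and is independent of $(X,M,S,Q,N_b,N')$. Up to scaling, $T_u$ and $N_u$ are therefore Gaussian observations of $T_b$ and $N_b$, respectively, at SNR
\begin{equation}\label{eq:lambda}
\lambda(u)\triangleq\frac{u}{b(b-u)}=\frac1{b-u}-\frac1b,\qquad\text{where }\ \lambda'(u)=\frac1{(b-u)^2}.
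\end{equation}

Let $\mathcal{G}_u$ be the $\sigma$-field generated by $X,M,S,Q,N'$, and $(N_v)_{v\le u}$. For $u<b$, define
\[
\xi_u\triangleq\E\Big[\frac{N_b-N_u}{b-u}\,\Big|\,\mathcal{G}_u\Big],\qquad J(u)\triangleq\E|\x_u|^2\Big|_{\x=\xi}.
\]
By \eqref{eq:kernel} and Bayes' rule, with $G\sim\mathcal{N}(0,(b-u)I_n)$,
\begin{equation}\label{eq:g}
\xi_u=g_u(M,Q,bX+N_u),\qquad
g_u(m,q,y)\triangleq\frac{\E[G\,k(q|m,y+G)]}{(b-u)\,\E[k(q|m,y+G)]},
\end{equation}
where $0/0$ is read as $0$. The first lemma says that the shares pay for the size of $\xi$.

\begin{lemma}\label{lem:mart}
For $v<u<b$, we have $\E|\xi_u-\xi_v|^2=J(u)-J(v)$. Moreover, $\frac12\int_0^bJ(u)\,du\le n\overline R$.
\end{lemma}
\begin{proof}
By \eqref{eq:kernel}, given $\mathcal{G}_v$ and $N_b$, the path of $N$ on $[v,b]$ is a Brownian bridge. The conditional mean of $(N_b-N_u)/(b-u)$ is then $(N_b-N_v)/(b-v)$. Hence $\E[\xi_u|\mathcal{G}_v]=\xi_v$, which gives the first statement.

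Apply Lemma \ref{lem:immse} with $V=N_b$, $C=Q$, and $T=(X,M)$. At SNR $\lambda(u)$, the two conditional means are $N_u+(b-u)\xi_u$ and $N_u$. By \eqref{eq:lambda} and data processing,
\[
\frac12\int_0^bJ(u)\,du=\lim_{u\uparrow b}I(Q;N_u|X,M)\le I(Q;N_b|X,M).
\]
Given $(X,M)$, the pairs $(W_l,Q_l)$ are independent. So the $W_l$, $l\in\cB$, remain independent given $(X,M,Q)$. Lemma \ref{lem:epi} yields
\[
h\big(N_b/\sqrt b\,\big|\,X,M,Q\big)\ge\sum_{l\in\cB}\frac{w_l}b\,h(W_l|X,M,Q_l).
\]
Subtracting both sides from $\frac n2\ln(2\pi e)$, we obtain
\[
I(Q;N_b|X,M)\le\sum_{l\in\cB}\frac{w_l}b\,I(Q_l;W_l|X,M)\le n\overline R.\qedhere
\]
\end{proof}

Next, put $s_0\triangleq\wU-b$ and $s_1\triangleq w(\cA)-b=s_0+\Delta$. For $s\in[s_0,s_1]$ and $u\in(0,b)$, consider an observer who knows
\[
F_{s,u}\triangleq(M,Q,T_u,Z_s).
\]
For a square-integrable vector $V$, let
\[
\Pi_{s,u}V\triangleq\E[V|F_{s,u},S]-\E[V|F_{s,u}],\qquad
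\|V\|_u^2\triangleq\frac12\int_{s_0}^{s_1}\E|\Pi_{s,u}V|^2\,ds .
\]
The map $\Pi_{s,u}$ is an orthogonal projection in $L^2$, so $\|\cdot\|_u$ is a seminorm. It measures how much the secret would help the observer to estimate $V$. The second lemma shows that $X$ is large in this seminorm, whereas $X+\xi_u$ is small for most $u$ when $\Delta\ll b$.

\begin{lemma}\label{lem:window}
For every $u\in(0,b)$, we have $\|X\|_u^2\ge H(S)-2\epsilon$. Moreover,
\[
\int_0^b\|X+\xi_u\|_u^2\,du\le\Delta\,H(S).
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:immse}, with $V=X$, $C=S$, and $T=(M,Q,T_u)$, gives
\[
\|X\|_u^2=H(S|F_{s_0,u})-H(S|F_{s_1,u}).
\]
The last entropy is at most $\epsilon$ by \eqref{eq:rel}. The pair $(Q,T_u)$ can be generated from $(M,T_b)$ with independent randomness, and $b+s_0=\wU$. So \eqref{eq:sec} gives
\[
H(S|F_{s_0,u})\ge H(S|M,T_b,Z_{s_0})=H(S|M,Z_{\wU})\ge H(S)-\epsilon .
\]

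For the second statement, write $T_b=T_u+(b-u)X+(N_b-N_u)$. The observer knows $T_u$, and $(F_{s,u},S)$ is $\mathcal{G}_u$-measurable. Therefore
\[
\Pi_{s,u}T_b=(b-u)\,\Pi_{s,u}(X+\xi_u).
\]
Fix $s$, and apply Lemma \ref{lem:immse} with $V=T_b$, $C=S$, and $T=(M,Q,Z_s)$. By \eqref{eq:lambda},
\[
\frac12\int_0^b\E|\Pi_{s,u}(X+\xi_u)|^2\,du=\lim_{u\uparrow b}I(S;T_u|M,Q,Z_s)\le H(S).
\]
Integrate over $s\in[s_0,s_1]$.
\end{proof}

The observer cannot compute $\xi_u$, because \eqref{eq:g} involves $X$. The third lemma shows that it can compute an exact copy of an earlier value $\xi_v$. Its error in estimating $X$ takes the place of the fluctuation of the Brownian bridge.

\begin{lemma}\label{lem:sim}
Let $0<v<u<b$ satisfy
\begin{equation}\label{eq:cond}
\frac{v(u-v)}u\ge\frac{(b-v)^2}{s_0}.
\end{equation}
Then $\|\xi_u\|_u^2\le\frac\Delta2\big(J(u)-J(v)\big)$.
\end{lemma}
\begin{proof}
Fix $s\in[s_0,s_1]$. Let $G$ be a centered Gaussian vector, independent of everything else, with covariance $\big(\frac{v(u-v)}u-\frac{(b-v)^2}s\big)I_n$. This is possible by \eqref{eq:cond}. Define
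\[
\Lambda\triangleq\frac vu\,T_u+\frac{b-v}s\,Z_s+G=bX+\widetilde N,\qquad
\widetilde N\triangleq\frac vu\,N_u+\frac{b-v}s\,N'_s+G .
\]
Each of $\widetilde N-\frac vuN_u$ and $N_v-\frac vuN_u$ is centered Gaussian with covariance $\frac{v(u-v)}uI_n$. By \eqref{eq:kernel}, each is independent of $(X,M,Q,N_u)$. Thus $(X,M,Q,N_u,\widetilde N)$ and $(X,M,Q,N_u,N_v)$ have the same law.

Put $\widetilde\xi\triangleq g_v(M,Q,\Lambda)$. By \eqref{eq:g}, the pair $(\xi_u,\widetilde\xi)$ has the law of $(\xi_u,\xi_v)$. Since $\widetilde\xi$ is a function of $F_{s,u}$ and the independent vector $G$, we have $\Pi_{s,u}\widetilde\xi=0$. Using Lemma \ref{lem:mart},
\[
\E|\Pi_{s,u}\xi_u|^2=\E|\Pi_{s,u}(\xi_u-\widetilde\xi)|^2\le\E|\xi_u-\widetilde\xi|^2=J(u)-J(v).
\]
Integrate over $s$.
\end{proof}

We now add up the scales. For $0<x\le x_0$, define $y=y(x)$ by $1/y=1/x-1/r$, and take $u=b-x$ and $v=b-y$. The definition of $x_0$ gives $\lambda(u)\ge1/(\eta r)$. Hence
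\[
\frac1y-\frac1b=\lambda(u)-\frac1r\ge(1-\eta)\lambda(u)>0 .
\]
It follows that $0<v<u<b$ and $\lambda(v)\ge(1-\eta)\lambda(u)$. Since $u=bx\lambda(u)$, $v=by\lambda(v)$, and $u-v=xy/r$,
\[
\frac{v(u-v)}u=\frac{y^2}r\cdot\frac{\lambda(v)}{\lambda(u)}\ge\frac{(1-\eta)y^2}r=\frac{y^2}{s_0}.
\]
So \eqref{eq:cond} holds. Let $j(x)\triangleq J(b-x)$, which is nonnegative and nonincreasing on $(0,b)$. The triangle and Cauchy--Schwarz inequalities give
\[
\|X\|_u^2\le\big(\|X+\xi_u\|_u+\|\xi_u\|_u\big)^2
\le(\Delta+x)\Big(\frac{\|X+\xi_u\|_u^2}\Delta+\frac{\|\xi_u\|_u^2}x\Big).
\]
Divide by $\Delta+x$ and integrate over $0<x\le x_0$. By Lemmas \ref{lem:window} and \ref{lem:sim},
\begin{equation}\label{eq:sum}
\big(H(S)-2\epsilon\big)\ln\Big(1+\frac{x_0}\Delta\Big)
\le H(S)+\frac\Delta2\int_0^{x_0}\frac{j(x)-j(y(x))}x\,dx .
\end{equation}
Finally,
\begin{equation}\label{eq:layer}
\int_0^{x_0}\frac{j(x)-j(y(x))}x\,dx\le\frac1r\int_0^bj(x)\,dx\le\frac{2n\overline R}r .
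\end{equation}
The second inequality is Lemma \ref{lem:mart}. For the first, decompose $j$ into its level sets, so that it suffices to treat the indicator of an interval $(0,z)$. The numerator is then nonzero only for $zr/(z+r)\le x<z$, and the integral is at most $\ln(1+z/r)\le z/r$.

Insert \eqref{eq:layer} into \eqref{eq:sum}, divide by $n$, and let $n\to\infty$. This proves \eqref{eq:group}.\hfill$\square$

\subsection{The lower bounds in Theorem \ref{th:main}}
The bounds of Theorem \ref{th:conv} depend only on ratios of weights, so we measure weights in units of $\wA$. We take $\cA=\cA^\star$, for which $\Delta=\gamma$.

For \eqref{eq:main1}, let $\cB$ consist of the lightest member of $\cA^\star$, so that $b\le1/2$. Theorem \ref{th:conv}(a) gives $\Gamma\ge(1-\gamma)/b\ge1$. This suffices if $\gamma\ge1/200$ or $b\le20\gamma$. Otherwise, use Theorem \ref{th:conv}(b) with $\eta=1/2$. Then $r\ge1/5$ and $\gamma/x_0\le1/20+10/200=1/10$. Thus $\Gamma\ge(\ln11-1)/(5\gamma)\ge1/(5\gamma)$.

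For \eqref{eq:main2}, we may assume $K\ge8$, since the right side is negative for $\ln2\le K<8$. Add members of $\cA^\star$ to $\cB$ in order of increasing weight, and stop as soon as $b\ge1/K$. Because $\omega_1\le1-1/K$, the last member is never added. Hence $b\le1/K+\omega_2$. Since $\gamma=e^{-K}\le1/K$ and $\omega_2\le1/2$,
\[
\wU-b\ge1-\omega_2-2/K\ge(1-\omega_2)(1-4/K).
\]
With $\eta=1/K$, we get $r\ge(1-\omega_2)(1-5/K)\ge3/16$ and $1/x_0\le K+16K/3\le7K$. As $1+\ln7<3$, \eqref{eq:group} gives
\[
\Gamma\ge\frac{(1-\omega_2)(1-5/K)}\gamma\,(K-\ln K-3)\ge(1-\omega_2)\frac{K-\ln K-8}\gamma .
\]

\section{Achievability Proof of Theorem \ref{th:main}}\label{sec:ach}
As in \cite{rck}, the dealer performs reconciliation and privacy amplification. The participants use dithered scalar quantizers. We first allow the dealer's samples to have a density of our choice, and then obtain that density from the Gaussian source. Here $X$, $Y_l$, and $Z_s$ refer to a single sample.

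\subsection{Sources with small Fisher information}
\begin{lemma}\label{lem:ach}
Let $\kappa>3$. Suppose that $X$ in \eqref{eq:model} has variance $P$ and a density with Fisher information at most $\wA/\kappa$. Then all rates with
\[
R_p\ge\tfrac12\ln(2\pi e\kappa),\qquad
0<R_s<\frac\gamma2\Big(1-\frac3\kappa\Big),\qquad
R_l>\frac12\ln\frac{\pi e\,\kappa\,(w_lP+2)}{6\gamma}
\]
are achievable.
\end{lemma}
\begin{proof}
\emph{Quantization at the participants.} Let $\delta\triangleq\gamma/\kappa$ and $\tau\triangleq\sqrt{12\delta}$. Let the dithers $D_l$ be independent and uniform on $[-\tau/2,\tau/2]$. Let $I_l$ be the integer nearest to $(Y_l+D_l)/\tau$, and put $\widehat Y_l\triangleq\tau I_l-D_l$. The errors $\widehat Y_l-Y_l$ are uniform with variance $\delta$, and are independent of each other and of $(X,Y_{\mathcal{L}})$. Moreover, by \cite{zamir},
\[
H(I_l|D_l)=h(\widehat Y_l)-\ln\tau\le\frac12\ln\frac{2\pi e(w_lP+1+\delta)}{12\delta}<R_l .
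\]
Given the dithers, $I_l^n$ therefore lies in a set of at most $e^{nR_l}$ sequences with probability tending to one. The share is its index in that set. For each sample, an authorized set $\cA$ forms
\[
\widehat X_{\cA}\triangleq\frac1{w(\cA)}\sum_{l\in\cA}h_l\widehat Y_l=X+G+E .
\]
Here $X,G,E$ are independent, $G$ is centered Gaussian with variance $1/w(\cA)$, and $E$ is centered with variance $\delta/w(\cA)$.

\emph{Quantization at the dealer.} Divide $\mathbb{R}$ into intervals of length $\theta\triangleq2/\sqrt{\kappa\wA}$. Let $V$ identify the interval that contains $X$, with all intervals outside a large bounded range merged into one symbol. Thus $V$ is finite-valued, and $\mmse(X|V)\le\theta^2/4+\zeta$, where $\zeta>0$ can be made as small as we wish.

The van Trees inequality \cite{gill} bounds $\mmse(X|Z_s)$ from below by the reciprocal of $s$ plus the Fisher information. So $\mmse(X|Z_s)\ge(1-1/\kappa)/\wA$ for $s\le\wA$. Lemma \ref{lem:immse} then gives
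\[
I(V;Z_{\wA})-I(V;Z_{\wU})\ge\frac\gamma2\Big(1-\frac2\kappa-\zeta\wA\Big).
\]
The quantization errors cost at most
\[
I(V;X+G)-I(V;\widehat X_{\cA})=I(V;E|\widehat X_{\cA})\le I(E;G+E)\le\frac\delta2 .
\]
Also, $I(V;X+G)\ge I(V;Z_{\wA})$ and $I(V;Y_{\cU})\le I(V;Z_{\wU})$. For small $\zeta$, we conclude that
\begin{equation}\label{eq:gap}
\min_{\cU\in\mathbb{U}}H(V|Y_{\cU})-\max_{\cA\in\mathbb{A}}H(V|\widehat X_{\cA})>R_s .
\end{equation}
Let $X'$ be uniform on the interval of length $\theta$ that contains $X$. Then $\E(X'-\widehat X_{\cA})^2\le\theta^2+(1+\delta)/\wA<\kappa\theta^2$, so
\begin{equation}\label{eq:pub}
H(V|\widehat X_{\cA})\le h(X'|\widehat X_{\cA})-\ln\theta<\tfrac12\ln(2\pi e\kappa).
\end{equation}

\emph{Reconciliation and privacy amplification.} By \eqref{eq:gap} and \eqref{eq:pub}, there is $R'<R_p$ with $R'>H(V|\widehat X_{\cA})$ and $R'+R_s<H(V|Y_{\cU})$ for all $\cA\in\mathbb{A}$ and $\cU\in\mathbb{U}$. Give each sequence $v^n$ two independent uniform labels, of rates $R'$ and $R_s$. Let $M$ and $S$ be the labels of $V^n$.

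By the Slepian--Wolf binning argument \cite{sw}, each $\cA$ recovers $V^n$, and hence $S$, from $(M,\widehat X^n_{\cA})$ with vanishing average error probability. The variable $-\ln p(V|Y_{\cU})$ is nonnegative, so the lower tail of its empirical mean is exponentially small. By the leftover hash lemma \cite{hill}, the pair $(M,S)$ is then exponentially close, in average total variation, to a uniform pair independent of $Y^n_{\cU}$. Since $\ln|\mathcal{S}|=O(n)$, the average of $\ln|\mathcal{S}|-H(S|M,Y^n_{\cU})$ tends to zero. There are finitely many sets $\cA$ and $\cU$, so some fixed choice of dithers and labels satisfies all of \eqref{eq:req}.
\end{proof}

\subsection{The Gaussian source}
Take $\kappa\triangleq K+3$ and $a\triangleq\pi\sqrt{\kappa/\wA}$. The density $f(x)=a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$ has Fisher information $\pi^2/a^2=\wA/\kappa$ and variance $P=(\pi^2/3-2)\kappa/\wA$. Since $w_l\le\wA$, we have $w_lP+2\le2\kappa$. For this density, Lemma \ref{lem:ach} allows $R_l=\frac12\ln(3\kappa^2/\gamma)$ and any positive $R_s<\gamma K/(2\kappa)$.

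Let $\phi$ be the density of $\mathcal{N}(0,\sigma_X^2)$, and choose $c>0$ with $cf\le\phi$. The dealer accepts each sample $X_i$ independently with probability $cf(X_i)/\phi(X_i)$, and announces which samples were accepted. Given this announcement, the accepted samples are independent with density $f$, and are independent of the other samples. The code of Lemma \ref{lem:ach} is applied to the first $\lfloor cn/2\rfloor$ of them. If there are too few, which has exponentially small probability, the dealer draws $S$ uniformly at random.

This multiplies the secret rate and all share rates by $c/2$, and keeps the public rate finite. Therefore
\[
\Gamma\le\frac{K+3}K\cdot\frac{K+2\ln(K+3)+\ln3}\gamma\le\frac{K+2\ln(K+3)+21}\gamma .
\]
The last step holds because $3+\ln3+\frac3K(2\ln(K+3)+\ln3)$ decreases in $K$ and is below $21$ at $K=\ln2$.\hfill$\square$

\section{Concluding Remarks}\label{sec:cr}
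With independent noises, the margin governs the share size of Gaussian secret sharing. When the margin is small and the participants are light, knowledge of the code gives them no first-order advantage over scalar quantization. The shares must be longer than Shamir's by a factor of about $t\ln t$, and in the worst case they must be superexponential in $L$.

Several questions remain. If the weakest authorized set has two heavy members, our bounds can differ by a factor of up to $2+o(1)$. If one member dominates it, they can differ by a logarithmic factor. Theorem \ref{th:thr}(c) does not cover a fixed public rate. Finally, we have not treated the correlated noises that the general model of \cite{rck} permits, or public messages sent by the participants.

\appendices
\section{Proof of Corollary \ref{cor:worst}}\label{app:worst}
Let $D(m)$ be the least integer such that every linear threshold function of $m$ Boolean variables can be represented with integer weights of absolute value at most $D(m)$. It is known that
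\[
\ln D(m)=\tfrac12m\ln m+O(m).
\]
The upper bound is in \cite{muroga}. The lower bound is due to H{\aa}stad \cite{hastad} for powers of two, and to Alon and Vu \cite{alonvu} for all $m$.

\emph{Upper bound.} Represent $\mathbb{A}$ by integers $z_l$ with $|z_l|\le D(L)$. By monotonicity, a participant with $z_l<0$ is irrelevant, so we may assume that all $z_l\ge0$. The weights $w_l=z_l+1/(2L)$ give $\wA-\wU\ge1/2$ and $\wA\le LD(L)+1/2$. Hence $1/\gamma\le2LD(L)+1$, and \eqref{eq:main1} applies.

\emph{Lower bound.} Take a threshold function $f$ of $L-2$ variables that needs a weight of size $D(L-2)$. After complementing some variables, $f$ is monotone. Call a set authorized if it contains participants $L-1$ and $L$ and its other members satisfy $f$. This is a weighted threshold structure with no authorized singleton.

Consider any gains with $\gamma>0$, and put $z_l\triangleq\lfloor2Lw_l/(\gamma\wA)\rfloor\le2L/\gamma$. The sum of the $z_l$ is at least $2L/\gamma-L$ on authorized sets, and at most $2L/\gamma-2L$ on unauthorized sets. These integers thus represent the structure, and so they represent $f$. Hence $1/\gamma\ge D(L-2)/(2L)$, and \eqref{eq:main1} gives $\Gamma\ge D(L-2)/(400L)$.\hfill$\square$

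\section{Proof of Theorem \ref{th:thr}}\label{app:thr}
(a) Put $\ell\triangleq\ln t$. The bound is negative if $\ell<8$, so assume $\ell\ge8$. Let $\cA$ be a minimal authorized set of size $t$, and let $\Delta=w(\cA)-\wU$. Removing any member makes $\cA$ unauthorized, so $w_l\ge\Delta$ for all $l\in\cA$. Let $\cB$ be any subset of $\cA$ with $\lceil t/\ell\rceil$ members. Then
\[
b\ge t\Delta/\ell,\qquad \wU-b=w(\cA\setminus\cB)-\Delta\ge(t-t/\ell-2)\Delta\ge t\Delta(1-2/\ell).
\]
With $\eta=1/\ell$, we get $r\ge t\Delta(1-3/\ell)\ge5t\Delta/8$ and $\Delta/x_0\le3\ell/t$. By \eqref{eq:group},
\[
\Gamma\ge t(1-3/\ell)(\ell-\ln\ell-\ln3-1)\ge t(\ell-\ln\ell-8).
\]

(b) Combine (a) with the upper bound in \eqref{eq:main1} for equal gains, where $\gamma=1/t$.

(c) Part (a) gives $\limsup2tC_t\le\alpha$. Let $\cU$ have $t-1$ members, and let $l\notin\cU$. By \eqref{eq:req} and Fano's inequality,
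\[
nR_s-o(n)\le I(S;Y_l^n|M,Y^n_{\cU})\le I(X^n;Y_l^n|Y^n_{\cU})\le\frac n2\ln\frac t{t-1}.
\]
Hence also $\limsup2tC_t\le1$.

For achievability, apply Lemma \ref{lem:ach} to the Gaussian source itself, with $\kappa=\ln t$. The Fisher information $1/\sigma_X^2$ is at most $\wA/\kappa$ for large $t$. We obtain $R_s=(1-o(1))/(2t)$, $R_l=(\frac12+o(1))\ln t$, and $R_p=O(\ln\ln t)$. Using this code on a fraction $\min\{\alpha,1\}-o(1)$ of the samples meets the storage limit and gives the claim.\hfill$\square$

\end{document}
```

*Typographical correction:* in Section V-C, the display defining $J$ should read `J(u)\triangleq\E|\xi_u|^2`, that is, $J(u)=\mathbb{E}|\xi_u|^2$.
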